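\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathcal W_2}
\newcommand{\DD}{\mathcal D}
\newcommand{\TT}{\mathbf T}
\newcommand{\nn}{\mathbf n}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ns}[1]{\lVert #1\rVert_\star}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Distance from a Deep Network to its Gaussian Process\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

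\begin{document}
\maketitle

\begin{abstract}
We determine how far a deep network with Gaussian weights is from its infinite-width Gaussian process, as a random function, when the input dimension $d$ grows. For any fixed depth, general activations, and widths lying strictly between consecutive powers of $d$, we compute the exact limit of the quadratic Wasserstein distance over $L^2$. We also compute the limiting distance to the nearest Gaussian process. Both are given by an explicit event for a branching process. Previous results in this regime were upper bounds. As a consequence, a network with $L$ hidden layers of equal width and a polynomial activation of degree $p\ge2$ becomes Gaussian at width $d^{\,p^L-p^{L-1}}$, well below the rank of its kernel, which is of order $d^{\,p^L}$.
\end{abstract}

\section{Introduction}

A neural network with random weights is a random function. It is the starting point of gradient descent and the prior of a Bayesian network. When the widths tend to infinity and everything else is fixed, this function converges to a Gaussian process \cite{neal,lee,matthews}, and much of the theory of wide networks consists in replacing the former with the latter. In applications, however, the input dimension $d$ is large too, and the width is at most a small power of it. One would like to know how much of the network is Gaussian at such widths.

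On a fixed finite set of inputs the approximation is well understood, and optimal rates are available \cite{basteri,favaro,celli}. The comparison of whole functions was started by Eldan, Mikulincer and Schramm \cite{ems}, who asked how close a network with one hidden layer is to a Gaussian process in Wasserstein distance. Their bounds were improved by Klukowski \cite{kluk}, and a weaker metric was studied in \cite{cammarota}. Further functional bounds, including bounds for deep networks, are given in \cite{favaro,bala,wieder}. All of these functional results are upper bounds. They do not tell which widths are necessary as $d$ grows, or what the distance is when it does not vanish.

In this paper we answer both questions. We expand the network over trees, weighted by the law of a branching process. Each tree has an integer \emph{load} at each of its hidden vertices. If the width at every vertex is much larger than $d$ to the power of the load, the corresponding term is asymptotically Gaussian. If it is much smaller at a single vertex, the term is asymptotically orthogonal to \emph{every} Gaussian process under \emph{every} coupling. This dichotomy gives the exact limit of the distance for all polynomial widths outside the transition windows, where a width is proportional to an integer power of $d$. Inside the windows we obtain upper and lower bounds. To our knowledge the limit was not known for any depth.

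Section~\ref{sec:back} introduces the model and the branching process. Section~\ref{sec:main} states the results and relates them to earlier work, and Section~\ref{sec:ex} evaluates the limit in some examples. All proofs are in the appendix.

\section{Random networks and branching processes}\label{sec:back}

\paragraph{Random networks.}
Fix a depth $L\ge1$ and activations $\sigma_1,\dots,\sigma_L:\R\to\R$. Let $n_1,\dots,n_L$ be the widths, and set $n_0=d$, $n_{L+1}=1$. The matrices $W^\ell\in\R^{n_\ell\times n_{\ell-1}}$ have independent standard Gaussian entries. For a unit vector $x\in\R^d$,
\begin{equation}\label{eq:net}
h^0=x,\qquad h^\ell=n_\ell^{-1/2}\,\sigma_\ell(W^\ell h^{\ell-1})\quad(1\le\ell\le L),\qquad f(x)=W^{L+1}h^L .
\end{equation}
Inputs have a law $\rho=\rho_d$ on the unit sphere. All limits are for $d\to\infty$, with the depth and the activations fixed. The following assumption is in force throughout.

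\begin{ass}\label{ass}
Each $\sigma_\ell$ is continuous almost everywhere, grows at most polynomially, and satisfies $\E\sigma_\ell(\zeta)^2=1$ for $\zeta\sim N(0,1)$. The law $\rho$ is invariant under permutations and sign changes of the coordinates, and $\int\sum_ix_i^4\,d\rho\to0$. All hidden widths tend to infinity.
\end{ass}

The uniform laws on the sphere and on the cube $\{\pm d^{-1/2}\}^d$ are both allowed. The normalization of $\sigma_\ell$ is only a choice of units, since weight variances can be absorbed in activations that depend on the layer.

\paragraph{The Gaussian limit.}
Let $\He_p$ be the monic Hermite polynomials, and put
$$c_{\ell,p}=\frac{\E[\sigma_\ell(\zeta)\He_p(\zeta)]}{\sqrt{p!}},\qquad \varphi_\ell(t)=\sum_{p\ge0}c_{\ell,p}^2\,t^p .$$
The infinite-width limit of $f$ is the centered Gaussian process $G$ with covariance \cite{dfs}
$$\E\,G(x)G(x')=\varphi_L\circ\dots\circ\varphi_1(x^\top x')=\sum_{k\ge0}b_k\,(x^\top x')^k .$$
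For random elements of $L^2(\rho)$, let $\WW(F,F')^2$ be the infimum of $\E\nor{F-F'}^2_{L^2(\rho)}$ over all couplings. We study
$$\WW(f,G)\qquad\text{and}\qquad \DD(f)=\inf_{G'}\WW(f,G'),$$
where $G'$ ranges over all Gaussian elements of $L^2(\rho)$, with arbitrary mean and covariance. To fix the scale, an independent coupling of $f$ and $G$ has cost tending to $2$, and the choice $G'=0$ has cost tending to $1$.

\paragraph{Trees.}
By a \emph{tree} we mean a finite rooted tree, up to isomorphism, arranged in layers as follows. The root is in layer $L+1$ and has exactly one child. The children of a vertex in layer $\ell$ are in layer $\ell-1$. Vertices in layer $0$ have no children and are called \emph{inputs}; their number is $k(\tau)$. Vertices in layers $1,\dots,L$ are called \emph{hidden}, and may be childless.

Since $\sum_pc_{\ell,p}^2=1$, we can define a random tree $\TT$ by giving each hidden vertex of layer $\ell$, independently, $p$ children with probability $c_{\ell,p}^2$. Composing generating functions gives $b_k=\PP(k(\TT)=k)$, as observed by Liang and Tran-Bach \cite{liang}. Thus the kernel records the number of inputs of $\TT$. At finite width its shape matters too.

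\begin{definition}[Load]
Let $v$ be a hidden vertex of $\tau$. A \emph{branch} at $v$ is a connected component of $\tau-v$, together with the edge joining it to $v$. One of the branches contains the root. A branch is \emph{largest} if no other branch at $v$ has more inputs. The \emph{load} $\lambda(v)$ is the number of inputs outside one largest branch.
\end{definition}

\begin{example}[One hidden layer]\label{ex:star}
If $L=1$, a tree with $k\ge1$ inputs is a star. Its hidden vertex has $k$ branches with one input and one branch with none, so its load is $k-1$.
\end{example}

\section{Main Results}\label{sec:main}

We first give the limit for polynomial widths. We then allow arbitrary widths, and finally locate the threshold for polynomial activations. We write $a\ll b$ for $a/b\to0$.

\subsection{Width $d^s$ makes the trees of load at most $s$ Gaussian}

\begin{theorem}\label{thm:main}
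Let $s_1,\dots,s_L\ge0$ be integers, and suppose that $d^{s_\ell}\ll n_\ell\ll d^{s_\ell+1}$ for every $\ell$. Let
$$q_k=\PP\big(k(\TT)=k,\ \text{and for each $\ell$ all vertices of $\TT$ in hidden layer $\ell$ have load at most } s_\ell\big).$$
Then
$$\WW(f,G)^2\ \longrightarrow\ 2-2\sum_{k\ge0}\sqrt{b_k\,q_k},\qquad\qquad \DD(f)^2\ \longrightarrow\ 1-\sum_{k\ge0}q_k .$$
\end{theorem}

The part of degree $k$ of the network has variance $b_k$, of which only $q_k$ is Gaussian. The nearest Gaussian process keeps this portion and discards the rest; asymptotically its kernel is $\sum_kq_k(x^\top x')^k$. In particular, the infinite-width process is not the best Gaussian model of the network unless both distances vanish.

Suppose that all $s_\ell$ equal $s\ge1$. Then $q_k=b_k$ for $k\le s+1$ and $q_k=0$ for $k>2s$ (Lemma~\ref{lm:central}). With one hidden layer, $q_k=0$ already for $k>s+1$. With more layers, the degrees from $s+2$ to $2s$ can be partly Gaussian. Hence depth can almost double the range of degrees that have a Gaussian component.

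\paragraph{Comparison with \cite{ems,kluk}.}
These papers treat one hidden layer, with slightly different laws for the weights. For a polynomial activation of degree $p$, the results of \cite{ems} show that a width polynomial in $d$ suffices. The closest result to ours is in \cite{kluk}, where a Stein kernel is built by differentiating with respect to the first-layer weights. The constant in the theorem stated there is exponential in $d$, but Eq.~(9) of that paper gives the order $d^{p-1}/n_1$ for the squared distance. The sufficiency of $n_1\gg d^{p-1}$ for $L=1$ should therefore be credited to \cite{kluk}. We show that this width is also necessary, compute the distance below it, and do both at every depth.

\paragraph{Comparison with other results.}
For deep networks of width $n$, a functional bound of order $n^{-1/8}$ in $\WW$ is proved in \cite{favaro}. The dependence of its constant on the other parameters, which include $d$, is left open there. The sup-norm bounds of \cite{bala} allow non-Gaussian weights, and have an exponent of order $1/d$. A sup-norm rate $n^{-1/2}$ for polynomial activations is obtained in \cite{wieder}. These are non-asymptotic upper bounds, whereas ours is an exact asymptotic value.

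The couplings in \cite{basteri,favaro} condition on the hidden layers and use the Gaussianity of the next weight matrix. This approach cannot give Theorem~\ref{thm:main}. Given the hidden layers, $f$ lies in a subspace of dimension $n_L$, so it cannot reproduce a Gaussian component of degree $k$ when $n_L\ll d^k$.

Staircases in the exponent of the width are known for the approximation error of linearized two-layer networks \cite{gmmm}. For $L=1$ our steps occur at the same widths as those of the neural tangent model.

\subsection{Refined Results: Arbitrary widths}

For a hidden vertex $v$, write $n_v$ for the width of its layer. Define
$$R_\tau=\min_{v\text{ hidden in }\tau}\ \frac{n_v}{d^{\lambda(v)}} .$$
We call $\tau$ \emph{wide} if $R_\tau\to\infty$ and \emph{narrow} if $R_\tau\to0$.

\begin{theorem}\label{thm:gen}
Let $q_k^-=\PP(k(\TT)=k,\ \TT\text{ is wide})$ and $q_k^+=\PP(k(\TT)=k,\ \TT\text{ is not narrow})$. Then
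\begin{gather*}
2-2\sum_k\sqrt{b_kq_k^+}\ \le\ \liminf\WW(f,G)^2\ \le\ \limsup\WW(f,G)^2\ \le\ 2-2\sum_k\sqrt{b_kq_k^-},\\
1-\sum_kq_k^+\ \le\ \liminf\DD(f)^2\ \le\ \limsup\DD(f)^2\ \le\ 1-\sum_kq_k^- .
\end{gather*}
\end{theorem}

In a window $n_\ell\asymp d^s$, the distance thus lies between the neighbouring values given by Theorem~\ref{thm:main}. We do not determine it there.

\begin{remark}[Other metrics]
The fourth moments of $\nor f_{L^2(\rho)}$ and $\nor G_{L^2(\rho)}$ are bounded (see the proof of Lemma~\ref{lm:expansion}). By H\"older's inequality, the $1$-Wasserstein distance is at least a constant times $\WW(f,G)^3$. So whenever our lower bound is positive, convergence also fails in the $1$-Wasserstein distance, over $L^2$ and a fortiori over the sup norm.
\end{remark}

\subsection{Refined Results: The threshold for polynomial activations}

\begin{theorem}\label{thm:poly}
Let every $\sigma_\ell$ be a polynomial of degree $p\ge2$. Put $t_\ell=p^\ell$ for $\ell<L$ and $t_L=p^L-p^{L-1}$.
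\begin{enumerate}
\item If $n_\ell\gg d^{t_\ell}$ for every $\ell$, then $\WW(f,G)\to0$.
\item If $n_\ell\ll d^{t_\ell}$ for some $\ell$, then $\liminf\DD(f)>0$, however large the other widths are.
\end{enumerate}
\end{theorem}

For equal widths the threshold is $d^{\,p^L-p^{L-1}}$. For quadratic activations this is the square root of the rank of the kernel, up to a constant.

\paragraph{Steps of the proof.}
We first write $f$ as an orthogonal sum of terms indexed by trees. Expansions of this type are familiar for iterative algorithms \cite{blm,jp} and for random networks \cite{chs}. We obtain ours from Parseval's identity, which requires no smoothness.

For a wide tree we integrate by parts along one central edge only. This produces a Stein kernel that is a sum of rank-one terms, one for each \emph{weight} in the layer of that edge. We measure its fluctuations relative to its mean, so that a number of features is compared with a dimension, as is done for random feature operators in \cite{bach,rr}. The main estimate, Lemma~\ref{lm:var}, shows that the relevant dimension at a vertex $v$ is $d^{\lambda(v)}$. A conditional form of the transport inequality of \cite{lnp} then replaces the trees by independent Gaussians, one at a time.

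For a narrow tree, colour coding \cite{ayz} factors the term through the overloaded vertex. The factors have $o(d^k)$ entries, so they carry too little information to correlate with a Gaussian vector in dimension of order $d^k$. Here we bound a correlation by a mutual information, as in \cite{rz}.

\section{Examples}\label{sec:ex}

\paragraph{ReLU with one hidden layer.}
For $\sigma(t)=\sqrt2\max(t,0)$ we have $\varphi(t)=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\frac{t^4}{24\pi}+O(t^6)$. Theorem~\ref{thm:gen} and Example~\ref{ex:star} give the following limits. Those of $\DD(f)^2$ are half as large.
\begin{center}
\begin{tabular}{c|ccc}
width & $1\ll n\ll d$ & $d\ll n\ll d^3$ & $d^3\ll n\ll d^5$\\ \hline
$\lim\WW(f,G)^2$ & $1-2/\pi$ & $1-3/\pi$ & $1-37/(12\pi)$
\end{tabular}
\end{center}

\paragraph{A degree that is partly Gaussian.}
Take $L=2$, equal widths $d^2\ll n\ll d^3$, and the same activation in both layers. Write $\pi_p=c_p^2$ and assume $\pi_0=0$. A tree with four inputs is described by the numbers of children of its first-layer vertices. The trees $(2,2)$ and $(2,1,1)$ have maximal load $2$. The trees $(4)$, $(3,1)$ and $(1,1,1,1)$ have maximal load $3$. Hence
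$$q_4=\pi_2^3+3\pi_1^2\pi_2\pi_3,\qquad b_4-q_4=\pi_1\pi_4+2\pi_1\pi_2\pi_3+\pi_1^4\pi_4,$$
and $\WW(f,G)^2\to2\big(1-b_1-b_2-b_3-\sqrt{b_4q_4}\big)$.

\paragraph{Large depth.}
Take the same non-linear activation and the same $s$ in all layers. The limit of $\DD(f)^2$ lies between $\PP(k(\TT)>2s+1)$ and $\PP(k(\TT)\ge1)$. A non-degenerate Galton--Watson process either dies out or tends to infinity \cite{an}. If we now let $L\to\infty$, both bounds therefore tend to the survival probability, whatever $s$ is. This probability is positive exactly when $\sum_pp\,c_p^2>1$, which is the chaotic phase of \cite{poole}.

\section{Conclusion}

At polynomial width, a deep random network is the sum of a Gaussian part and a part that no Gaussian process can approximate. A branching process gives the size of each. Several questions remain. The first is the value of the distance inside the transition windows. The second is the extension to non-Gaussian weights and other architectures. Finally, our lower bound is information-theoretic, and it would be interesting to know at which widths the non-Gaussian part can be detected efficiently.

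\newpage
\appendix

\section{Proofs}

Section~\ref{sec:not} defines the term attached to a tree. Section~\ref{sec:dec} decomposes $f$ and $G$. Section~\ref{sec:prob} treats wide and narrow trees, and Section~\ref{sec:fin} proves the theorems. Two general facts about Gaussian vectors are proved in Appendix~\ref{sec:aux}.

\subsection{Notation and Tree Polynomials}\label{sec:not}

For a random element $F$ of a Hilbert space, put $\ns F=(\E\nor F^2)^{1/2}$. For random matrices this is taken with the Hilbert--Schmidt norm. Constants $C$ depend only on the trees under discussion. Each statement involves finitely many trees, and $d$ is taken large enough for the objects below to be defined. A coupling of a function of the weights with another variable is always extended to the weights, by sampling them conditionally on that function.

For $S\subseteq\{1,\dots,d\}$ of size $k$, let
$$x^S=\prod_{i\in S}x_i,\qquad \nu_k=\int(x^S)^2d\rho,\qquad e_S=\nu_k^{-1/2}x^S,\qquad N_k=\binom dk .$$
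By sign invariance the $e_S$ are orthonormal in $L^2(\rho)$. Let $P_k$ be the projection on the span of those with $|S|=k$. Expanding $(\sum_ix_i^2)^k=1$ gives
\begin{equation}\label{eq:nu}
1-\binom k2\int\sum_ix_i^4\,d\rho\ \le\ k!\,N_k\nu_k\ \le\ 1,\qquad\text{so that}\qquad k!\,N_k\nu_k\to1 .
\end{equation}

We regard the network as a graph with $n_\ell$ \emph{nodes} in layer $\ell$, whose edges carry the weights. An \emph{embedding} of $\tau$ is an injective layer-preserving map $\phi$ from its vertices to the nodes. The subgraph $T=\phi(\tau)$ is a \emph{copy} of $\tau$, and its nodes in layer $0$ form its \emph{input set}. We write $W^T$ for the product of the weights on the edges of $T$, and $\nn_\tau$ for the product of $n_v$ over the hidden vertices of $\tau$.

Let $k=k(\tau)$. Each copy comes from $|\Aut\tau|$ embeddings. So the number $m_\tau$ of copies with a given input set $S$ satisfies $m_\tau\sim k!\,\nn_\tau/|\Aut\tau|$. Summing over copies, or embeddings, with input set $S$, define
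\begin{equation}\label{eq:X}
X_{\tau,S}=\frac1{\sqrt{m_\tau}}\sum_TW^T=\frac{\beta_\tau}{\sqrt{\nn_\tau}}\sum_\phi W^{\phi(\tau)},\qquad\qquad F_\tau=\frac1{\sqrt{N_k}}\sum_{|S|=k}X_{\tau,S}\,e_S .
\end{equation}
Here $\beta_\tau\to(k!\,|\Aut\tau|)^{-1/2}$, so $\beta_\tau\le C$. Distinct copies give distinct multilinear monomials in the weights. Hence the variables $X_{\tau,S}$ are centered and orthonormal, and the $F_\tau$ are orthonormal for $\ns\cdot$.

The Gaussian counterpart of $F_\tau$ is
$$U_k=N_k^{-1/2}\sum_{|S|=k}Z_S\,e_S,\qquad Z_S\text{ independent }N(0,1).$$

\begin{lemma}[Central edge]\label{lm:central}
Every tree has an edge $e$ such that, at each hidden vertex, the branch containing $e$ is a largest one. Moreover, if $k(\tau)\le s+1$ then all loads are at most $s$. If all loads are at most $s$, then $k(\tau)\le s+\max(s,1)$.
\end{lemma}
\begin{proof}
Let each hidden vertex select the edge joining it to one of its largest branches. Let the root and the inputs select their only edge. There are more vertices than edges, so some edge $e$ is selected by both its endpoints.

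The claim holds at the endpoints of $e$. Any other hidden vertex $v$ lies in a branch $B\not\ni e$ at an endpoint $u$ of $e$, and this $u$ is hidden. The branch at $v$ containing $e$ includes the branch selected by $u$, so it has at least as many inputs as $B$. The other branches at $v$ are contained in $B$. This proves the first assertion.

If $k(\tau)\ge1$, a largest branch has an input, so loads are at most $k(\tau)-1$. If $k(\tau)=0$, they are zero. Finally, removing $e$ splits the inputs in two sets. The side of a hidden endpoint $u$ has $\lambda(u)$ inputs, and the side of any other endpoint has at most one. At least one endpoint is hidden.
\end{proof}

\subsection{Orthogonal Decompositions}\label{sec:dec}

Write $G=\sum_k\sqrt{b_k}\,G_k$, where the $G_k$ are independent centered Gaussian processes with covariances $(x^\top x')^k$.

\begin{lemma}\label{lm:G}
One can define independent $U_k$ on the same space as the $G_k$ so that $\ns{G_k-U_k}\to0$ for each $k$. Moreover $\ns{P_kG}\to\sqrt{b_k}$.
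\end{lemma}
\begin{proof}
Realize $G_k(x)=\sum_{|\alpha|=k}(k!/\alpha!)^{1/2}Z_\alpha x^\alpha$, where $\alpha$ runs over multi-indices. Build $U_k$ from the $Z_\alpha$ with $\alpha\in\{0,1\}^d$. Then $\ns{G_k-U_k}^2=2-2(k!N_k\nu_k)^{1/2}\to0$ by \eqref{eq:nu}. For each $m\ge k$, it follows that $G$ is within $(\sum_{j>m}b_j)^{1/2}+o(1)$ of $\sum_{j\le m}\sqrt{b_j}U_j$. The image of the latter under $P_k$ is $\sqrt{b_k}U_k$. Let $m\to\infty$.
\end{proof}

For a hidden vertex $v$ in layer $\ell$ with $p(v)$ children, write $c_v=c_{\ell,p(v)}$, and set
$$a_\tau=|\Aut\tau|^{-1/2}\prod_{v\text{ hidden}}\sqrt{p(v)!}\;c_v .$$
There are $\prod_vp(v)!/|\Aut\tau|$ ordered trees of shape $\tau$. Therefore $a_\tau^2=\PP(\TT=\tau)$.

\begin{lemma}[Tree expansion]\label{lm:expansion}
We have $\ns f\to1$, and $\E\scal f{F_\tau}\to a_\tau$ for every $\tau$. Consequently, for every finite set $\mathcal T$ of trees,
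\begin{equation}\label{eq:exp}
\Big\lVert f-\sum_{\tau\in\mathcal T}a_\tau F_\tau\Big\rVert_\star^2\ \longrightarrow\ \PP(\TT\notin\mathcal T).
\end{equation}
\end{lemma}
\begin{proof}
Fix $x$. Put $r_\ell=\nor{h^\ell}$ and $\hat h^\ell=h^\ell/r_\ell$, taking a fixed unit vector when $r_\ell=0$. We generate the weights layer by layer. The row of $W^\ell$ at a node $w$ is
\begin{equation}\label{eq:row}
\zeta_w\,\hat h^{\ell-1}+\big(I-\hat h^{\ell-1}(\hat h^{\ell-1})^\top\big)\xi_w ,
\end{equation}
where all the scalars $\zeta_w$ and vectors $\xi_w$ are independent standard Gaussians. Given the earlier layers, these rows are independent standard Gaussian vectors, so the weights have the correct law. With $o$ the output node,
$$h^\ell_w=n_\ell^{-1/2}\sigma_\ell(r_{\ell-1}\zeta_w),\qquad f(x)=r_L\zeta_o .$$
These are functions of $\zeta=(\zeta_w)$ alone, and they do not involve $x$.

We have $r_0=1$ and $r_\ell^2=n_\ell^{-1}\sum_w\sigma_\ell(r_{\ell-1}\zeta_w)^2$. By Jensen's inequality, polynomial growth and induction, all moments of $r_\ell$ are bounded. The map $r\mapsto\E\sigma_\ell(r\zeta_w)^2$ is continuous at $1$. Chebyshev's inequality, conditionally on $r_{\ell-1}$, then shows by induction that $r_\ell\to1$ in probability. Let $A$ be the event that all $r_\ell$ lie in $[1/2,2]$. It follows that $\ns f\to1$ and $\ns{f-f\mathbf 1_A}\to0$.

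Let $y$ be the row \eqref{eq:row} and $\hat h=\hat h^{\ell-1}$. For every vector $t$,
$$\E\big[e^{t^\top y-\nor t^2/2}\,\big|\,\zeta\big]=e^{\zeta_wt^\top\hat h-(t^\top\hat h)^2/2}=\sum_p\He_p(\zeta_w)\frac{(t^\top\hat h)^p}{p!} .$$
Comparing the coefficients of $\prod_{j\in J}t_j$, for a set $J$ of indices, gives
$$\E\Big[\prod_{j\in J}y_j\,\Big|\,\zeta\Big]=\He_{|J|}(\zeta_w)\prod_{j\in J}\hat h_j .$$
The rows are independent given $\zeta$. So for a copy $T$ of $\tau$ with input set $S$ we obtain $\E[f(x)\mathbf 1_AW^T]=x^S\,\nn_\tau^{-1/2}\,\theta_\tau$, where
$$\theta_\tau=\E\Big[\mathbf 1_A\,r_L\,\zeta_o^2\prod_{\ell=1}^L\ \prod_{w\in T\text{ in layer }\ell}\frac{\He_{p(w)}(\zeta_w)\,\sigma_\ell(r_{\ell-1}\zeta_w)}{r_\ell}\Big].$$
By exchangeability $\theta_\tau$ does not depend on the copy. The integrand is dominated by a fixed polynomial in finitely many $|\zeta_w|$. Since $r_\ell\to1$ in probability and the $\sigma_\ell$ are continuous almost everywhere, $\theta_\tau\to\prod_v\sqrt{p(v)!}\,c_v$. Summing over copies and integrating in $x$,
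$$\E\scal{f\mathbf 1_A}{F_\tau}=(N_k\nu_k\,m_\tau/\nn_\tau)^{1/2}\,\theta_\tau\ \longrightarrow\ a_\tau$$
by \eqref{eq:nu}. Finally, \eqref{eq:exp} follows by expanding the square.
\end{proof}

\subsection{Probabilistic Estimates}\label{sec:prob}

\subsubsection{Estimates for wide trees}

Fix $\tau$ and a central edge $e$ as in Lemma~\ref{lm:central}. For each edge $\varepsilon$ of the network, let $\delta_\varepsilon$ be the corresponding basis vector in the space of weights. Define
$$u_S=\frac{\beta_\tau}{\sqrt{\nn_\tau}}\sum_\phi W^{\phi(\tau)\setminus\phi(e)}\,\delta_{\phi(e)},$$
with the same sum as in \eqref{eq:X}. The monomial $W^{\phi(\tau)\setminus\phi(e)}$ does not contain the weight of $\phi(e)$. Gaussian integration by parts in that weight gives
\begin{equation}\label{eq:ibp}
\E[X_{\tau,S}\,\Psi(W)]=\E\scal{u_S}{\nabla\Psi(W)}
\end{equation}
for every smooth $\Psi$ with polynomially bounded gradient. In particular, $\scal{u_S}{\nabla X_{\tau',S'}}$ has mean $1$ if $(\tau',S')=(\tau,S)$, and mean $0$ otherwise.

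\begin{lemma}[Fluctuations of the Stein kernel]\label{lm:var}
Suppose that $R_\tau\ge1$. For every tree $\tau'$, possibly equal to $\tau$,
$$\sum_{|S|=k(\tau)}\ \sum_{|S'|=k(\tau')}\Var\scal{u_S}{\nabla X_{\tau',S'}}\ \le\ C\,d^{\,k(\tau')}\,R_\tau^{-1/2}.$$
\end{lemma}
\begin{proof}
Expanding, the left-hand side equals
\begin{equation}\label{eq:four}
\frac{\beta_\tau^2\beta_{\tau'}^2}{\nn_\tau\nn_{\tau'}}\sum\operatorname{Cov}\Big(W^{T_1\setminus\phi_1(e)}\,W^{T_2\setminus\phi_1(e)},\ \ W^{T_3\setminus\phi_3(e)}\,W^{T_4\setminus\phi_3(e)}\Big).
\end{equation}
The sum is over quadruples of embeddings $\phi_1,\dots,\phi_4$, with images $T_1,\dots,T_4$, of the following kind. The maps $\phi_1,\phi_3$ embed $\tau$ and have a common input set $S$. The maps $\phi_2,\phi_4$ embed $\tau'$ and have a common input set $S'$. The edge $\phi_1(e)$ belongs to $T_2$, and $\phi_3(e)$ belongs to $T_4$.

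Each covariance is at most $C$ in absolute value. It vanishes unless both of the following hold:
\begin{itemize}
\item[(a)] every edge of the network belongs to an even number of $T_1,\dots,T_4$;
\item[(b)] $T_1\cup T_2$ and $T_3\cup T_4$ have an edge in common.
\end{itemize}
Indeed, if (a) fails, some weight has odd degree in the product of the two monomials, and hence also in one of them. If (b) fails, the monomials are independent. We keep only quadruples satisfying (a) and (b).

For a hidden node $w$ of $T_1\cup\dots\cup T_4$, let $\mu(w)$ be the number of the $T_j$ containing it. By (a), $\mu(w)\ge2$. With products running over these nodes, $\nn_\tau\nn_{\tau'}=\prod_wn_w^{\mu(w)/2}$.

Group the quadruples into orbits under permutations of the nodes within each layer. There are at most $C$ orbits, and each has at most $d^{|S\cup S'|}\prod_wn_w$ elements. Thus an orbit contributes to \eqref{eq:four} at most
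$$C\,d^{\,k(\tau')}\,d^{\,|S\setminus S'|}\prod_wn_w^{-(\mu(w)-2)/2}.$$
It remains to prove that
\begin{equation}\label{eq:count}
R_\tau\,d^{\,2|S\setminus S'|}\ \le\ \prod_wn_w^{\mu(w)-2}.
\end{equation}

\emph{Case 1: $S\not\subseteq S'$.} For $i\in S\setminus S'$, walk in $T_1$ from the node $i$ to the nearer endpoint of $\phi_1(e)$. The walk starts outside $T_2$ and ends in $T_2$. Let $w(i)$ be its first node in $T_2$.

The edge by which the walk reaches $w(i)$ is in $T_1$ but not in $T_2$. By (a) it is in $T_3$ or $T_4$, so $w(i)$ belongs to at least three of the trees. The node $w(i)$ has degree at least two in $T_1$, so $w(i)=\phi_1(v)$ for a hidden vertex $v$. Moreover, $\phi_1^{-1}(i)$ lies outside the branch at $v$ that contains $e$. Since $e$ is central, at most $\lambda(v)$ inputs $i$ lead to the same node $\phi_1(v)$.

Let $Q=\{w(i):i\in S\setminus S'\}$. This set is nonempty and contained in $T_1\cap T_2$. Using $d^{\lambda(v)}\le n_v/R_\tau$ and $R_\tau\ge1$, we get
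$$d^{\,|S\setminus S'|}\le R_\tau^{-1}\prod_{w\in Q}n_w .$$
The same argument for $(T_3,T_4)$ gives a set $Q'\subseteq T_3\cap T_4$ with the same bound. We have $\mu\ge3$ on $Q\cup Q'$ and $\mu=4$ on $Q\cap Q'$. Multiplying the two bounds proves \eqref{eq:count}.

\emph{Case 2: $S\subseteq S'$.} Every hidden node $w$ of $T_1$ has $n_w\ge R_\tau$, so it suffices to find one with $\mu(w)\ge3$. Suppose there is none. Then a hidden endpoint of $\phi_1(e)$ belongs to $T_1$ and $T_2$ only. At any such node, (a) forces $T_1$ and $T_2$ to have the same incident edges. Its hidden neighbours in either tree thus lie in $T_1\cap T_2$, and by our supposition in neither $T_3$ nor $T_4$. The hidden vertices of a tree form a connected set. Hence no hidden node of $T_1\cup T_2$ lies in $T_3\cup T_4$. Since every edge has a hidden endpoint, this contradicts (b).
\end{proof}

\begin{proposition}[Wide trees are jointly Gaussian]\label{prop:wide}
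Let $\mathcal T$ be a finite set of wide trees and let $(t_\tau)$ be fixed real numbers. Let $U^\tau$, $\tau\in\mathcal T$, be independent, with $U^\tau$ distributed as $U_{k(\tau)}$. Then
$$\WW\Big(\sum_{\tau\in\mathcal T}t_\tau F_\tau,\ \sum_{\tau\in\mathcal T}t_\tau U^\tau\Big)\to0 .$$
\end{proposition}
\begin{proof}
We use induction on $|\mathcal T|$; the empty case is trivial. Choose $\tau\in\mathcal T$ with the largest number $k$ of inputs. Let $X=(X_{\tau,S})_S$, and let $Y$ collect the variables $X_{\tau',S'}$ of the other trees. By \eqref{eq:X} there are linear maps $A,A'$ into $L^2(\rho)$ such that
$$t_\tau F_\tau=AX,\qquad H:=\sum_{\tau'\ne\tau}t_{\tau'}F_{\tau'}=A'Y,\qquad \nor A_{\rm op}=|t_\tau|N_k^{-1/2},\qquad\nor{A'}_{\rm HS}^2=\sum_{\tau'\ne\tau}t_{\tau'}^2 .$$
By \eqref{eq:ibp} we may apply Proposition~\ref{prop:stein}. Its matrices satisfy $\E\Gamma=I$ and $\E\Gamma'=0$. Since $k(\tau')\le k$ for all $\tau'\in\mathcal T$, Lemma~\ref{lm:var} gives
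$$\ns{\Gamma-I}^2+\ns{\Gamma'}^2\le C\,d^kR_\tau^{-1/2}=o(N_k).$$
Hence, with $U^\tau$ independent of $H$, for every $\epsilon>0$,
$$\limsup\WW(t_\tau F_\tau+H,\ t_\tau U^\tau+H)\le2\epsilon\nor{A'}_{\rm HS}.$$
So this distance tends to zero. Now apply the induction hypothesis to $H$. Adding the same independent variable $t_\tau U^\tau$ to both arguments does not increase $\WW$.
\end{proof}

\subsubsection{Estimates for narrow trees}

\begin{proposition}[Narrow trees are orthogonal to Gaussians]\label{prop:narrow}
Let $G'$ be a Gaussian element of $L^2(\rho)$, coupled with the weights in any way. For every tree $\tau$,
$$|\E\scal{F_\tau}{G'}|\le C\,R_\tau^{1/4}\,\ns{G'} .$$
\end{proposition}
\begin{proof}
Write $k=k(\tau)$, $N=N_k$ and $X=(X_{\tau,S})_S\in\R^N$. We first show that, for any standard Gaussian vector $Z\in\R^N$ coupled with the weights and any deterministic matrix $B$,
\begin{equation}\label{eq:corr}
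|\E\scal X{BZ}|\le C\,\nor B_{\rm op}\,N\sqrt{R_\tau}.
\end{equation}

\emph{Step 1: factorization.} In each layer met by $\tau$, colour every node independently with a uniformly chosen vertex of $\tau$ from that layer. The colouring $\chi$ is independent of all other variables. Let $I_u$ be the set of nodes of colour $u$. Call $\phi$ compatible if $\phi(u)\in I_u$ for all $u$; such a map is automatically injective. Put
$$X^\chi_S=\nn_\tau^{-1/2}\sum_{\phi\text{ compatible, with input set }S}W^{\phi(\tau)} .$$
Every embedding is compatible with the same probability $\gamma>0$, which depends only on $\tau$. Thus $X=(\beta_\tau/\gamma)\,\E_\chi X^\chi$. It suffices to prove \eqref{eq:corr} for $X^\chi$, with $\chi$ fixed.

Let $v$ attain the minimum defining $R_\tau$, and let its branches have $k_1,\dots,k_J$ inputs. We have $X_S^\chi=0$ unless $S$ contains exactly one node of each input colour. In that case $S$ splits into $S_1,\dots,S_J$ according to the branches, and
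\begin{equation}\label{eq:fact}
X^\chi_S=n_v^{-1/2}\sum_{i\in I_v}\ \prod_{j=1}^JV_j(i,S_j).
\end{equation}
Here $V_j(i,S_j)$ is obtained by placing $v$ at $i$ and the inputs of branch $j$ at $S_j$, summing the product of the weights of that branch over the compatible positions of its hidden vertices $u$, and multiplying by $\prod_un_u^{-1/2}$.

Different choices of $i$ or of these positions give different multilinear monomials. Hence $\E V_j(i,S_j)^2\le1$, and $V_j(i,S_j)$ is orthogonal to $V_j(i',S_j)$ for $i\ne i'$. The arrays $V_1,\dots,V_J$ involve disjoint sets of weights, so they are independent. The vector $V$ of all their entries satisfies
$$\ns V^2\le\sum_jn_vd^{k_j}\le J\,n_v\,d^{\,k-\lambda(v)}\le C\,R_\tau N .$$

\emph{Step 2: information.} Let $\tilde V=V+\xi$, where $\xi$ is a standard Gaussian vector independent of $(W,Z)$. Define $\tilde X$ by \eqref{eq:fact} with $\tilde V$ in place of $V$, leaving the zero coordinates unchanged. By multilinearity, $\E[\tilde X\mid W,Z]=X^\chi$. By the independence and orthogonality just noted, $\E\tilde X_S^2\le2^J$. Since $\tilde X$ is a function of $\tilde V$, Proposition~\ref{prop:info} gives
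$$|\E\scal{X^\chi}{BZ}|=\big|\E\scal{\tilde X}{B\,\E[Z\mid\tilde V]}\big|\le\sqrt{2^JN}\ \nor B_{\rm op}\,\ns V .$$
This proves \eqref{eq:corr}.

\emph{Step 3: arbitrary covariance.} We may assume $\ns{G'}=1$. Enlarging the probability space if needed, write $(\scal{G'}{e_S})_{|S|=k}=m+\Sigma^{1/2}Z$, with $Z$ standard Gaussian and $\operatorname{Tr}\Sigma\le1$. Since $X$ is centered,
$$\E\scal{F_\tau}{G'}=N^{-1/2}\,\E\scal X{\Sigma^{1/2}Z}.$$
For $t>0$, let $\Pi$ project on the eigenvectors of $\Sigma$ with eigenvalue above $t/N$. Its rank is at most $N/t$, and $X$ has identity covariance. By the Cauchy--Schwarz inequality, $|\E\scal{\Pi X}{\Sigma^{1/2}Z}|\le\sqrt{N/t}$. For the remainder, apply \eqref{eq:corr} to $B=(I-\Pi)\Sigma^{1/2}$, whose norm is at most $\sqrt{t/N}$. Altogether,
$$|\E\scal{F_\tau}{G'}|\le t^{-1/2}+C\sqrt{tR_\tau}.$$
Choose $t=R_\tau^{-1/2}$.
\end{proof}

\subsection{Proof of the Main Results}\label{sec:fin}

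\begin{proof}[\bf Proof of Theorem~\ref{thm:gen}]
\emph{Upper bounds.} Let $\mathcal T$ be a finite set of wide trees. By \eqref{eq:exp} and Proposition~\ref{prop:wide}, the Gaussian process $G'=\sum_{\tau\in\mathcal T}a_\tau U^\tau$ satisfies $\limsup\WW(f,G')^2\le\PP(\TT\notin\mathcal T)$. Letting $\mathcal T$ increase to the set of all wide trees gives the upper bound for $\DD(f)$.

For the distance to $G$, let $\bar q_k=\PP(k(\TT)=k,\ \TT\in\mathcal T)$. Discard from $\mathcal T$ the trees with $a_\tau=0$, and put
$$K=\{k:\bar q_k>0\},\qquad H=\sum_{\tau\in\mathcal T}a_\tau\big(b_{k(\tau)}/\bar q_{k(\tau)}\big)^{1/2}F_\tau .$$
Replacing each $F_\tau$ in $H$ by $U^\tau$ gives the law of $\sum_{k\in K}\sqrt{b_k}\,U_k$. By Proposition~\ref{prop:wide} and Lemma~\ref{lm:G}, we can therefore couple the weights with $G_K=\sum_{k\in K}\sqrt{b_k}\,G_k$ so that $\ns{H-G_K}\to0$. Add an independent copy of $\sum_{k\notin K}\sqrt{b_k}\,G_k$ to obtain $G$. By Lemma~\ref{lm:expansion},
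$$\E\scal fG=\E\scal fH+o(1)\ \longrightarrow\ \sum_k\sqrt{b_k\bar q_k}.$$
Since $\ns f\to1$ and $\ns G=1$, we get $\limsup\WW(f,G)^2\le2-2\sum_k\sqrt{b_k\bar q_k}$. Let $\mathcal T$ increase and use monotone convergence.

\emph{Lower bounds.} Now let $\mathcal T$ be any finite set of trees. Write
$$\sum_{\tau\in\mathcal T}a_\tau F_\tau=H'+\sum_kH_k,$$
where $H'$ collects the narrow trees and $H_k$ collects the other trees with $k$ inputs. Then $P_kH_k=H_k$ and $\ns{H_k}^2\le q_k^+$. For any sequence of couplings of $f$ and $G$, by \eqref{eq:exp},
$$\E\scal fG\le|\E\scal{H'}G|+\sum_k\ns{H_k}\ns{P_kG}+\PP(\TT\notin\mathcal T)^{1/2}+o(1).$$
The first term tends to zero by Proposition~\ref{prop:narrow}. By Lemma~\ref{lm:G}, the finite sum is at most $\sum_k(b_kq_k^+)^{1/2}+o(1)$. Letting $\mathcal T$ increase to the set of all trees gives the lower bound for $\WW(f,G)$.

Finally, take Gaussian elements $G'$ and couplings with $\ns{f-G'}\le\DD(f)+o(1)$. Since $\DD(f)\le\ns f$, the norms $\ns{G'}$ are bounded. Let $\eta=\ns{H'}^2=\PP(\TT\in\mathcal T,\ \TT\text{ is narrow})$. Lemma~\ref{lm:expansion} and Proposition~\ref{prop:narrow} give $\E\scal{f-G'}{H'}\to\eta$. By the Cauchy--Schwarz inequality, $\liminf\DD(f)^2\ge\eta$. As $\mathcal T$ increases, $\eta$ tends to $1-\sum_kq_k^+$.
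\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For $v$ in layer $\ell$, the ratio $n_v/d^{\lambda(v)}$ tends to infinity if $\lambda(v)\le s_\ell$, and to zero otherwise. So every tree is wide or narrow, and $q_k^-=q_k^+=q_k$. Apply Theorem~\ref{thm:gen}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:poly}]
Every vertex of $\TT$ has at most $p$ children. The load of a vertex is at most the number of inputs outside any one of its branches. In a layer $\ell<L$, the branch containing the root gives the bound $p^\ell$. In layer $L$, the branch of a child gives the bound $(p-1)p^{L-1}$, and the load is zero if there is no child. Under the first hypothesis $\TT$ is therefore always wide, so $q_k^-=b_k$ and $\WW(f,G)\to0$.

The tree in which every hidden vertex has exactly $p$ children has positive probability. At a vertex in a layer $\ell<L$, the branch containing the root has $p^L-p^\ell\ge p^\ell$ inputs, so it is a largest one. In layer $L$, the largest branches have $p^{L-1}$ inputs. Thus the loads in layer $\ell$ equal $t_\ell$ for every $\ell$. Under the second hypothesis this tree is narrow, and Theorem~\ref{thm:gen} gives $\liminf\DD(f)>0$.
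\end{proof}

\section{Auxiliary Results}\label{sec:aux}

Without the vector $Y$, the next proposition is the bound of \cite{lnp} on the Wasserstein distance by the Stein discrepancy. We need a version that also makes the Gaussian independent of $Y$.

We use the following form of \cite[Theorem~8.3.1]{ags}. Let $(\mu_t)_{t\in[a,b]}$ be a weakly continuous curve of probability measures with finite second moments on a Euclidean space. If it solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ for a Borel vector field $v_t$, then $\WW(\mu_a,\mu_b)\le\int_a^b\nor{v_t}_{L^2(\mu_t)}dt$.

\begin{proposition}\label{prop:stein}
Let $W$ be a standard Gaussian vector. Let $X\in\R^N$, $Y\in\R^{N'}$ and the vectors $u_1,\dots,u_N$ be polynomial functions of $W$. Suppose that $\E[X_i\Psi(W)]=\E\scal{u_i}{\nabla\Psi(W)}$ for all $i$ and all smooth $\Psi$ with polynomially bounded gradient. Put $\Gamma_{ij}=\scal{u_i}{\nabla X_j}$ and $\Gamma'_{ij}=\scal{u_i}{\nabla Y_j}$. Let $Z\in\R^N$ be standard Gaussian and independent of $W$. For all linear maps $A,A'$ into a Hilbert space and all $\epsilon>0$,
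$$\WW(AX+A'Y,\ AZ+A'Y)\le\nor A_{\rm op}\big(\ns{\Gamma-I}+\epsilon^{-1}\ns{\Gamma'}\big)+2\epsilon\nor{A'}_{\rm HS}.$$
\end{proposition}
\begin{proof}
Let $Y^\epsilon=Y+\epsilon Z'$, with $Z'$ a further independent standard Gaussian vector. Replacing $Y$ by $Y^\epsilon$ in both arguments changes the distance by at most $2\epsilon\nor{A'}_{\rm HS}$.

For $t\in[0,\pi/2]$ put $X_t=X\cos t+Z\sin t$. Let $\Phi:\R^N\times\R^{N'}\to\R^N$ be smooth and compactly supported. Below, $\Phi$ and its partial Jacobians $D_x\Phi$, $D_y\Phi$ are evaluated at $(X_t,Y^\epsilon)$. The hypothesis and integration by parts in $Z$ give
\begin{align*}
\E\scal X\Phi&=\cos t\ \E\scal\Gamma{D_x\Phi}_{\rm HS}+\E\scal{\Gamma'}{D_y\Phi}_{\rm HS},\\
\E\scal Z\Phi&=\sin t\ \E\scal I{D_x\Phi}_{\rm HS}.
\end{align*}
Since $\dot X_t=-X\sin t+Z\cos t$,
\begin{align*}
\E\scal{\dot X_t}\Phi&=-\sin t\cos t\ \E\scal{\Gamma-I}{D_x\Phi}_{\rm HS}-\sin t\ \E\scal{\Gamma'}{D_y\Phi}_{\rm HS}\\
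&=-\E\big\langle\cos t\,(\Gamma-I)Z+\epsilon^{-1}\sin t\ \Gamma'Z',\ \Phi\big\rangle .
\end{align*}
The last step is integration by parts in $Z$ and $Z'$, conditionally on $W$. Such maps $\Phi$ are dense in $L^2$ of the law of $(X_t,Y^\epsilon)$, so
$$\big\lVert\E[\dot X_t\mid X_t,Y^\epsilon]\big\rVert_\star\le\cos t\,\ns{\Gamma-I}+\epsilon^{-1}\sin t\,\ns{\Gamma'} .$$
The variables $M_t=AX_t+A'Y^\epsilon$ take values in a fixed finite-dimensional space. Their laws solve the continuity equation with velocity $v_t(M_t)=\E[A\dot X_t\mid M_t]$. By Jensen's inequality, its $L^2$ norm is at most $\nor A_{\rm op}$ times the bound above. Integrating over $[0,\pi/2]$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:info}
Let $Z$ be a standard Gaussian vector and $V$ a square-integrable random vector, with any joint law. Let $\xi$ be a standard Gaussian vector independent of $(Z,V)$. Then $\ns{\E[Z\mid V+\xi]}\le\ns V$.
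\end{proposition}
\begin{proof}
A law $\mu$ with mean $m$ satisfies $\mathrm{KL}(\mu\,\|\,N(0,I))\ge\nor m^2/2$. This is the variational formula for relative entropy, applied to the function $z\mapsto\scal mz$. Use it for the conditional law of $Z$ given $V+\xi$, and average. Together with the data processing inequality, this gives
$$\tfrac12\ns{\E[Z\mid V+\xi]}^2\le I(Z;V+\xi)\le I(V;V+\xi).$$
Finally, $I(V;V+\xi)\le\E\,\mathrm{KL}\big(N(V,I)\,\|\,N(0,I)\big)=\tfrac12\ns V^2$.
\end{proof}

\end{document}
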